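# An Exact Polynomial-Time Exchange Between Interpolation and Estimation on Linear Models with Poincaré Features

Claude

*Autonomous unpublished manuscript*

# Abstract

How much does a learning algorithm lose by having to fit noisy data perfectly? We answer this for arbitrary algorithms in linear regression with $d/n\to\gamma>1$, bounded signal and independent log-concave noise. The features have known covariance, can be sampled, and satisfy a dimension-free Poincaré inequality after whitening. They need not be Gaussian or have independent coordinates, and they may come from a frozen, well-conditioned Lipschitz neural network.

We give an explicit increasing function $F$, depending only on $\gamma$ and the noise, and a black-box procedure that uses $O(n^{2/3})$ extra labels. It turns any algorithm with excess risk $t$ into a mirror descent interpolator with excess risk at most $F(t)$. It also turns any interpolating algorithm with excess risk $F(t)$ into an estimator with excess risk at most $t$. Both statements hold up to any fixed tolerance in risk and probability, and the procedure runs in polynomial time for each fixed tolerance.

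Consequently, for any bounded parameter sets and all but countably many $\gamma$, the optimal limiting risk of interpolators is exactly $F$ of the optimal limiting risk of estimators. This holds with or without a polynomial-time restriction.

# Chapter 1

# Introduction

## 1.1 Motivation and Literature Review

Overparametrised models can interpolate noisy data and still generalise. For the minimum norm interpolator in linear regression this is well understood (Bartlett et al. [4], Hastie et al. [12]). Much less is known about what interpolation costs when the algorithm is ours to choose.

Muthukumar et al. [17] studied the best interpolator $W_b$, which knows the true parameter $w^*$. For Gaussian features, noise variance $\sigma^2$ and $d/n\to\gamma>1$, its excess risk tends to $\sigma^2/(\gamma-1)$. They also proposed estimating $w^*$ first and interpolating the residuals afterwards. If the best estimator has excess risk $t$, these two ideas place the best accessible interpolator between

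$$\max\Big(t,\frac{\sigma^2}{\gamma-1}\Big)\qquad\text{and}\qquad t+\frac{\sigma^2}{\gamma-1}. \tag{1.1}$$

The dissertation [1], our starting point, asks which interpolator is the best one that we can access. It shows that mirror descent with the mirror map $\frac12w^T\mathbf cw$, where $\mathbf c$ is the feature covariance, has the same variance as $W_b$ [1, Proposition 3.15]. It ends by asking whether this construction can be made useful for neural networks.

Other work has optimised over particular families. Amari et al. [3] treat preconditioned gradient descent. Oravkin and Rebeschini [18] find the best interpolator that is linear in the labels. Varma and Hassibi [23] treat separable convex mirror maps, for Gaussian features and parameters with independent coordinates. Cheng et al. [7] and Cheng and Barber [6] relate training error to Bayes optimality. Gaussian assumptions matter in this subject: Barzilai and Shamir [5] show that bounds for minimum norm interpolators can fail for sub-Gaussian data.

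We ask two questions that refer to no family of algorithms and no prior.

**Question 1.** Given any learning algorithm, how good an interpolator can we efficiently build from it?

**Question 2.** Given any interpolating algorithm, how much of its risk can we efficiently remove by giving up interpolation?

We work with bounded signal, independent log-concave noise, and samplable features of known covariance that satisfy a Poincaré inequality. In this setting the answers are inverse to each other. With $O(n^{2/3})$ extra labels, and up to any fixed tolerance, excess risk $t$ for an estimator can be exchanged in either direction for excess risk

$$F(t)=\frac{\sigma^2}{\gamma-1}+\frac{(\gamma-1)\,t}{\gamma-1+\nu(t)} \tag{1.2}$$

for an interpolator (Theorem 3.2). Here

$$\nu(t)=\mathbb E\operatorname{Var}\big(\Gamma\mid\sqrt t\,\Gamma+\xi_1\big),$$

where $\xi_1$ is the noise in one label and $\Gamma\sim\mathcal N(0,1)$ is independent of it. For Gaussian noise,

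$$F(t)=t+\frac{\gamma\sigma^4}{(\gamma-1)\big(\gamma\sigma^2+(\gamma-1)t\big)}. \tag{1.3}$$

For example, take $\gamma=2$ and standard Gaussian noise. Any interpolating algorithm with excess risk $1.3$ can be turned into an estimator with excess risk about $0.5$, and conversely. Any interpolating algorithm that matches $W_b$, whose excess risk is $1$, yields an estimator with arbitrarily small excess risk. The bounds (1.1) give no improvement at all in this direction.

## 1.2 A Note on Organisation and Originality

Chapter 2 constructs the procedure, which chooses an initialisation for the mirror descent of [1]. Chapter 3 analyses it and deduces the optimal risks. To our best knowledge, the two black-box reductions are new, as is the validity of one exact formula for all Poincaré features and for polynomial-time algorithms.

Several ingredients come from elsewhere.

- Initialising this mirror descent at a good estimator appears in [17, 18].
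- Leave-one-out analysis with a conditional central limit theorem is the cavity method, as used for posterior means by Reeves and Pfister [19].
- Correcting a predictor until a family of tests finds no further improvement follows Trevisan et al. [22] and Hébert-Johnson et al. [13].
- Recovering information about a vector from a predictor of its random projections is the idea of Goldreich and Levin [10]. Our version uses flattened moment tensors, as in Diakonikolas et al. [8], and an iterated Poincaré inequality, as in Kothari and Steinhardt [14].
- Appendix A adapts the barrier method of [20, 21].

The degree of the polynomial running time depends on the tolerance, and our proof does not give it explicitly. We make no claim that the procedure is practical.

## 1.3 Problem Setup

A dataset $D=(Z_1,\dots,Z_n)$ consists of i.i.d. points $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ with

$$Y_i=\langle w^*,X_i\rangle+\xi_i.$$

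The matrix $\mathbf X$ has rows $X_i$, and $\mathcal G=\{w:\mathbf Xw=Y\}$ is the set of interpolators. We write $X$ for a generic feature vector. The excess risk under the squared loss is

$$e(w)=(w-w^*)^T\mathbf c\,(w-w^*).$$

We fix $\gamma>1$, $K\geq1$ and a probability density $p$ with mean $0$, variance $\sigma^2$ and finite fourth moment.

**Assumption 1.1.**

1. $X$ is centred with positive definite covariance $\mathbf c$, and
$$\operatorname{Var}f(X)\leq K\,\mathbb E\big(\nabla f(X)^T\mathbf c\,\nabla f(X)\big)$$
for all continuously differentiable, square-integrable $f$.
2. $\xi_i$ has density $p$ and is independent of $X_i$.
3. $w^{*T}\mathbf cw^*\leq1$.

Any other known bound on the signal reduces to part 3 by rescaling the labels.

**Example 1.2.** Part 1 holds for Gaussian features with $K=1$. With an absolute constant $K$, it holds for invertible linear images of vectors with independent centred log-concave coordinates.

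It also holds for $X=\varphi(G)-\mathbb E\varphi(G)$, where $G$ is a standard Gaussian input and $\varphi$ is an $L$-Lipschitz network of any depth. The Gaussian Poincaré inequality gives $K=L^2/\lambda_{\min}(\mathbf c)$. So our results apply to the last layer of a frozen network whenever this ratio is bounded and the regression function lies in the span of the features.

An *algorithm* is a measurable map from $(\mathbb R^d\times\mathbb R)^n$ to $\mathbb R^d$. It may depend on a random seed, which we keep fixed across calls. No continuity or stability is assumed.

All procedures know $\mathbf c$ and can draw unlabelled copies of $X$. A procedure is *polynomial-time* if it uses polynomially many such draws, random numbers, calls to the given algorithm, and standard real operations on matrices of polynomial size. These operations include singular value decompositions.

Replacing $X$ by $\mathbf c^{-1/2}X$ and $w$ by $\mathbf c^{1/2}w$, **we assume from now on that $\mathbf c=I_d$.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Constants $C$ depend only on $\gamma,K,p$ and their subscripts.

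A Poincaré inequality gives exponential concentration of Lipschitz functions [15, Section 3.1]. For a deterministic matrix $\mathbf a$, the variable $\|\mathbf aX\|$ has second moment $\|\mathbf a\|_F^2$ and variance at most $K\|\mathbf a\|^2$. Hence

$$\mathbb P\Big(\big|\|\mathbf aX\|-\|\mathbf a\|_F\big|>t\|\mathbf a\|\Big)\leq Ce^{-t/C}\qquad(t\geq0). \tag{1.4}$$

In particular, the projections of $X$ onto unit vectors have uniformly exponential tails.

Finally, let $\beta(t)$ be the second term in (1.2), so that $F(t)=\sigma^2/(\gamma-1)+\beta(t)$.

**Lemma 1.3.** The function $\beta$ is continuous on $[0,\infty)$ and $(1-1/\gamma)t\leq\beta(t)\leq t$. Moreover, $F(t)$ is at least the right side of (1.3), with equality for Gaussian noise. If $p$ is log-concave, then $F$ is strictly increasing.

*Proof.* Comparison with the best linear estimator gives $0\leq\nu(t)\leq\sigma^2/(\sigma^2+t)$, with equality on the right for Gaussian noise. This proves the inequalities and continuity at $0$.

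Let $V_t=\operatorname{Var}(\Gamma\mid\sqrt t\,\Gamma+\xi_1)$. Then $t\nu(t)$ is the minimum mean square error for estimating $\xi_1$ in Gaussian noise of variance $t$. As a function of $1/t>0$, this error is differentiable, and its derivative is minus the expected squared conditional variance [11]. Therefore $(t\nu(t))'=\mathbb EV_t^2$, that is,

$$t\nu'(t)=\mathbb EV_t^2-\mathbb EV_t.$$

If $p$ is log-concave, the conditional density of $\Gamma$ is a standard Gaussian density times a log-concave function. The Brascamp–Lieb inequality then gives $V_t\leq1$. So $\nu$ is nonincreasing and $\beta$ is strictly increasing. □

# Chapter 2

# Implicit Bias

## 2.1 Mirror Descent from a Learned Initialisation

Let $\mathbf P$ be the projection onto $\operatorname{Im}(\mathbf X^T)$ and let $\mathbf Q=I_d-\mathbf P$. Let $\mathbf Q_i$ be the projection onto the orthogonal complement of $\{X_j:1\leq j\leq n,\ j\neq i\}$. If $\mathbf X$ has full row rank, the columns of $\mathbf X^\dagger$ form the dual basis of the rows, so

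$$\text{the $i$-th column of }\mathbf X^\dagger\text{ is }\ \frac{\mathbf Q_iX_i}{\|\mathbf Q_iX_i\|^2}. \tag{2.1}$$

**Lemma 2.1.** Let $n\to\infty$ and $d/n\to\gamma$, along any sequence of distributions satisfying Assumption 1.1. There are events $\mathcal E$, determined by $\mathbf X$ and with $\mathbb P(\mathcal E)\to1$, on which

$$\frac nCI_n\preceq\mathbf X\mathbf X^T\preceq CnI_n,\qquad\max_i\Big|\frac{\|\mathbf Q_iX_i\|^2}{d-n}-1\Big|\leq Cn^{-1/4}.$$

Moreover, $\|\mathbf X^\dagger\xi\|^2\to\sigma^2/(\gamma-1)$ in probability.

The proof is in Appendix A. In our coordinates, the mirror descent of [1] is gradient descent on $\frac1n\|\mathbf Xw-Y\|^2$. Its implicit bias is well known.

**Proposition 2.2.** Let $\mathbf X$ have full row rank. Mirror descent initialised at $w_1$, with constant stepsize $0<\eta<n/\|\mathbf X\|^2$, converges to $W_\infty=w_1+\mathbf X^\dagger(Y-\mathbf Xw_1)\in\mathcal G$, and

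$$e(W_\infty)=\|\mathbf X^\dagger\xi\|^2+\|\mathbf Q(w^*-w_1)\|^2. \tag{2.2}$$

*Proof.* The difference between an iterate and $W_\infty$ lies in $\operatorname{Im}(\mathbf X^T)$. Each step multiplies it by $I_d-\frac{2\eta}n\mathbf X^T\mathbf X$, which is a strict contraction on that space. Finally, $W_\infty-w^*=\mathbf X^\dagger\xi+\mathbf Q(w_1-w^*)$ is an orthogonal decomposition. □

Taking $w_1\in\mathcal G$ shows that (2.2) describes every interpolator. The risk of an estimator is its whole squared error, while the risk of an interpolator is determined by the part of its error in $\operatorname{Ker}(\mathbf X)$.

For a general algorithm, this part can be any fraction of the whole. We will modify the algorithm so that neither component of its error grows appreciably and the fraction takes one specific value.

## 2.2 The Directions That a Function Can Detect

Suppose that we can evaluate a function $\phi$. For which vectors $u$ can $\phi(X)$ be correlated with a function of $\langle u,X\rangle$? We show that such a vector must overlap a small subspace that we can compute.

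Define symmetric tensors $\mathsf A_j(x)$, the Appell polynomials of $X$, by the expansion near $u=0$

$$\frac{e^{\langle u,x\rangle}}{\mathbb Ee^{\langle u,X\rangle}}=\sum_{j\geq0}\frac{\langle\mathsf A_j(x),u^{\otimes j}\rangle}{j!}. \tag{2.3}$$

Put $\mathsf T_j(\phi)=\mathbb E(\phi(X)\mathsf A_j(X))$, and let $\kappa_j$ be the $j$-th cumulant tensor of $X$. Square brackets denote contraction. For example, $\kappa_{j+1}[v,u^{j-1}]$ is the vector obtained by inserting $v$ in one slot and $u$ in $j-1$ slots.

**Lemma 2.3.** Let $j\geq1$, $u,v\in\mathbb R^d$, $S=\langle u,X\rangle$, and let $\phi$ be square-integrable. Then

$$\|\mathsf T_j(\phi)\|_F\leq j!\,K^{j/2}\big(\mathbb E\phi(X)^2\big)^{1/2}, \tag{2.4}$$

$$\operatorname{Cov}(\phi(X),S^j)=\sum_{i=1}^j\binom ji\,\mathbb E(S^{j-i})\,\mathsf T_i(\phi)[u^i], \tag{2.5}$$

$$\mathsf T_j(\langle v,\cdot\rangle)=\kappa_{j+1}[v],\qquad\|\kappa_{j+1}[v]\|_F\leq C_j\|v\|. \tag{2.6}$$

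*Proof.* For a symmetric tensor $\mathsf B$ of order $j$, let $q_{\mathsf B}(x)=\langle\mathsf A_j(x),\mathsf B\rangle$. Taking expectations in (2.3) gives $\mathbb Eq_{\mathsf B}(X)=0$. Differentiating (2.3) in $x_i$ gives $\partial_iq_{\mathsf B}=j\,q_{\mathsf B_i}$, where $\mathsf B_i$ is the $i$-th slice of $\mathsf B$. Both identities hold first for $\mathsf B=u^{\otimes j}$ and then by linearity.

The Poincaré inequality and induction now give

$$\mathbb Eq_{\mathsf B}(X)^2\leq Kj^2\sum_i\mathbb Eq_{\mathsf B_i}(X)^2\leq K^j(j!)^2\|\mathsf B\|_F^2.$$

For $\mathsf B=\mathsf T_j(\phi)$ we have $\|\mathsf B\|_F^2=\mathbb E(\phi q_{\mathsf B})$, so Cauchy–Schwarz proves (2.4).

Multiplying (2.3) by its denominator and comparing terms of degree $j$ gives

$$S^j=\sum_{i=0}^j\binom ji\mathbb E(S^{j-i})\langle\mathsf A_i(X),u^{\otimes i}\rangle,$$

which proves (2.5). Finally, multiply (2.3) by $\langle v,x\rangle$ and take expectations. The left side becomes the derivative of $\log\mathbb Ee^{\langle u,X\rangle}$ in direction $v$. Together with (2.4), this proves (2.6). □

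From now on, let

$$\ell=\lceil n^{1/2}\rceil,\qquad s=\lceil n^{2/3}\rceil,$$

and let $k$ be a positive integer. For $j\leq k$, each entry of $\mathsf T_j(\phi)$ is a polynomial in the moments $\mathbb EX^\alpha$ and $\mathbb E(\phi(X)X^\alpha)$ with $|\alpha|\leq j$. It is linear in the latter moments, and its degree, coefficients and number of terms are bounded in terms of $j$.

Let $\widehat{\mathsf T}_j(\phi)$ be the result of substituting empirical moments from $d^{k+2}$ fresh draws of $X$. View it as a $d\times d^{j-1}$ matrix. Let $\mathcal L_j(\phi)$ be the span of its $\ell$ leading left singular vectors, or its whole column space if its rank is smaller.

**Lemma 2.4.** Suppose that $|\phi|\leq\lambda$, or that $\phi=\langle v,\cdot\rangle$ with $\|v\|=\lambda$. There is a random variable $E_j$ with $\mathbb EE_j^2\leq C_j\lambda^2/\ell$ such that

$$\big|\mathsf T_j(\phi)[u^j]\big|\leq\|\mathbf P_{\mathcal L}u\|\,\big\|\mathsf T_j(\phi)[u^{j-1}]\big\|+E_j$$

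for all $\|u\|\leq3$ and all subspaces $\mathcal L\supseteq\mathcal L_j(\phi)$. Here $\mathbf P_{\mathcal L}$ is the projection onto $\mathcal L$.

*Proof.* By scaling, take $\lambda=1$. By (1.4) and Hölder's inequality, $X^\alpha$ and $\phi(X)X^\alpha$ have bounded moments of every order. So each empirical moment has error $O(d^{-(k+2)/2})$ in every fixed $L^q$. Summing over the $d^j$ entries gives $\mathbb E\|\widehat{\mathsf T}_j-\mathsf T_j\|_F^2\leq C_j/d^2$.

In the first slot, write $u=\mathbf P_{\mathcal L}u+u'$. Since $u'$ is orthogonal to $\mathcal L_j(\phi)$, we have $\|\widehat{\mathsf T}_j[u']\|_F\leq\|u'\|\,\|\widehat{\mathsf T}_j\|_F/\sqrt\ell$. Hence we may take

$$E_j=3^j\big(\|\widehat{\mathsf T}_j\|_F/\sqrt\ell+\|\widehat{\mathsf T}_j-\mathsf T_j\|_F\big),$$

and (2.4) bounds its second moment. □

## 2.3 Calibration

The next algorithm searches for directions in which an estimator can be improved. It uses leave-one-out residuals and the estimator's response to artificial data points. Write $[z]_\lambda$ for the truncation of $z\in\mathbb R$ to $[-\lambda,\lambda]$.

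**Algorithm 1: Search**

**Input:** a map $a$ from datasets to $\mathbb R^d$, a dataset $D$, an integer $k$, and fresh labelled points $Z_0,Z_1',\dots,Z_s'$.

1. Draw $I$ uniformly from $\{1,\dots,n\}$ and draw $\Gamma_0\sim\mathcal N(0,1)$. Put $W=a(D)$.
2. For $1\leq i\leq n$, let $W_i$ be the output of $a$ when $Z_i$ is replaced by $Z_0$. Put
$$\rho_i=Y_i-\langle X_i,W_i\rangle,\qquad U_i=\langle X_i,W-W_i\rangle.$$
3. Let $W+\Delta(x,y)$ be the output of $a$ when $Z_I$ is replaced by $(x,\langle W,x\rangle+y)$.
4. Put $V=\frac1s\sum_{j=1}^s(Y_j'-\langle W,X_j'\rangle)X_j'$.
5. Return the subspace $\mathcal L$ spanned by:
   - **(a)** $W_I-W$;
   - **(b)** $\sum_iU_iX_i$, and the vectors $\sum_i\cos(\theta\rho_i)X_i$ and $\sum_i\sin(\theta\rho_i)X_i$ for $\theta\in\{j/j':1\leq j,j'\leq k\}$;
   - **(c)** $\mathcal L_j(\phi)$ for $j\leq k$, with $\phi=\langle V,\cdot\rangle$ and with $\phi=\langle\mathbf Q_IV,\cdot\rangle$;
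   - **(d)** $\mathcal L_j(\phi)$ for $j,\lambda\in\{1,\dots,k\}$, with $\phi(x)=[\langle x,\Delta(x,\Gamma_0)\rangle]_\lambda$ and with $\phi(x)=[\langle\mathbf Q_Ix,\Delta(x,\Gamma_0)\rangle]_\lambda$.

The dimension of $\mathcal L$ is at most $C_k\sqrt n$. So $s$ further labels suffice to estimate the component of the error in $\mathcal L$.

Let $\Pi_D(w)$ be obtained by projecting $\mathbf Pw$ and $\mathbf Qw$ separately onto the unit ball and adding the results. Then $\|\Pi_D(w)\|\leq2$. Since $\|w^*\|\leq1$, this operation increases neither $\|\mathbf P(w^*-w)\|$ nor $\|\mathbf Q(w^*-w)\|$, and it leaves both at most $2$.

**Algorithm 2: Calibration**

**Input:** an algorithm $A$, a dataset $D$, integers $k,T$, and $T(2s+1)$ further labelled points.

1. Define $a_0(D)=\Pi_D(A(D))$.
2. For $t=0,\dots,T-1$, define the map $a_{t+1}$ as follows. Run Algorithm 1 on $a_t$ to obtain $\mathcal L^{(t)}$, and put $\mathcal N=\mathbf P\mathcal L^{(t)}+\mathbf Q\mathcal L^{(t)}$. Compute $V'$ as in step 4 of Algorithm 1, from $s$ more fresh points. Set
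$$a_{t+1}(D)=\Pi_D\big(a_t(D)+\mathbf P_{\mathcal N}V'\big).$$
3. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$ and return $W_{\rm est}=a_\tau(D)$.

The fresh points and random numbers of each round are drawn once. They are reused whenever that round is evaluated, on any input dataset. Thus, conditionally on the randomness of earlier rounds and the seed of $A$, the map $a_t$ is deterministic and $D$ keeps its original distribution.

One evaluation of $a_{t+1}$ needs at most $C_kd^{k+2}$ evaluations of $a_t$. So Algorithm 2 is polynomial-time for fixed $k$ and $T$.

We will use one bound repeatedly. Let $\|W\|\leq2$ and $H=w^*-W$. Then $V$ is an unbiased estimate of $H$. For any matrix $\mathbf a$ independent of the points defining $V$, averaging over those points gives

$$\mathbb E\|\mathbf a(V-H)\|^2\leq\frac1s\,\mathbb E\big((\langle H,X\rangle+\xi_0)^2\|\mathbf aX\|^2\big)\leq\frac Cs\|\mathbf a\|_F^2. \tag{2.7}$$

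The last step uses Cauchy–Schwarz and (1.4) for each row of $\mathbf a$. The same bound holds for $V'$.

**Lemma 2.5.** Let $H_A=w^*-A(D)$ and $H^{(t)}=w^*-a_t(D)$. Then

$$\sum_{t=0}^{T-1}\mathbb E\|\mathbf P_{\mathcal L^{(t)}}H^{(t)}\|^2\leq9+C_{k,T}\,n^{-1/6}.$$

Moreover, there is $E\geq0$ with $\mathbb EE^2\leq C_{k,T}\,n^{-1/6}$ such that, for all $t\leq T$,

$$\|\mathbf PH^{(t)}\|^2\leq\|\mathbf PH_A\|^2+4E,\qquad\|\mathbf QH^{(t)}\|^2\leq\|\mathbf QH_A\|^2+4E.$$

*Proof.* Before $\Pi_D$ is applied, the new error is the orthogonal sum

$$(I_d-\mathbf P_{\mathcal N})H^{(t)}-\mathbf P_{\mathcal N}(V'-H^{(t)}).$$

Let $E^{(t)}$ be the norm of the second term. By (2.7), $\mathbb E(E^{(t)})^2\leq C_kn^{-1/6}$. Since $\mathcal L^{(t)}\subseteq\mathcal N$,

$$\|H^{(t+1)}\|^2\leq\|H^{(t)}\|^2-\|\mathbf P_{\mathcal L^{(t)}}H^{(t)}\|^2+(E^{(t)})^2.$$

Summing and using $\|H^{(0)}\|\leq3$ proves the first statement.

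The projection $\mathbf P_{\mathcal N}$ commutes with $\mathbf P$ and $\mathbf Q$. So each of $\|\mathbf PH^{(t)}\|$ and $\|\mathbf QH^{(t)}\|$ grows by at most $E^{(t)}$ in round $t$. Both are at most $2$, and the second statement follows with $E=\sum_tE^{(t)}$. □

# Chapter 3

# Generalisation

## 3.1 The Error of a Calibrated Estimator

By Lemma 2.5, if $T$ is large then in most rounds the search finds almost no part of the error. What does this tell us? The next proposition shows that it determines how the error is divided between the row space and the kernel.

**Proposition 3.1.** For every $\varepsilon>0$ there is $k$, depending only on $\varepsilon,\gamma,K,p$, with the following property. Suppose that Assumption 1.1 holds, $n\geq k$ and $|d/n-\gamma|\leq1/k$. Let $a$ be any deterministic algorithm with $\|a\|\leq2$, and let $\mathcal L$ be the output of Algorithm 1. Put

$$H=w^*-a(D),\qquad M=\|H\|^2,\qquad B=\|\mathbf QH\|^2.$$

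Then

$$\mathbb E|B-\beta(M)|\leq\varepsilon+9k\,\mathbb E\|\mathbf P_{\mathcal L}H\|^2.$$

*Proof.* Suppose not, and choose a counterexample for each $k$. Since $|B-\beta(M)|\leq9$, we obtain a sequence along which $k,n\to\infty$, $d/n\to\gamma$ and

$$\mathbb E\|\mathbf P_{\mathcal L}H\|^2\to0,\qquad\mathbb E|B-\beta(M)|>\varepsilon. \tag{3.1}$$

All limits below are along this sequence. Any fixed order $j$, truncation level $\lambda$ and positive rational frequency $\theta$ is eventually included in Algorithm 1.

With the notation of that algorithm, define for $1\leq i\leq n$

$$H_i=w^*-W_i,\quad S_i=\langle X_i,H_i\rangle,\quad S_i'=\langle\mathbf Q_iX_i,H_i\rangle,\quad U_i'=\langle\mathbf Q_iX_i,W-W_i\rangle.$$

Then

$$\rho_i=S_i+\xi_i,\qquad\langle X_i,H\rangle=S_i-U_i,\qquad\langle\mathbf Q_iX_i,H\rangle=S_i'-U_i'.$$

As $X_i$ is independent of $(H_i,\mathbf Q_i)$, the variables $S_i$ and $S_i'$ have bounded moments of every order. On the event $\mathcal E$ of Lemma 2.1, equation (2.1) and the bounds on $\|\mathbf X\|$ and $\|\mathbf X^\dagger\|$ give

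$$\frac1n\sum_i(S_i-U_i)^2\leq C,\qquad\frac1n\sum_i(S_i'-U_i')^2\leq C. \tag{3.2}$$

So $U_I\mathbb 1_{\mathcal E}$ and $U_I'\mathbb 1_{\mathcal E}$ are bounded in $L^2$.

Also $M-B=\langle H,\mathbf X^\dagger\mathbf XH\rangle$. Expanding this by (2.1), and using Lemma 2.1 and (3.2), we get uniformly on $\mathcal E$

$$(\gamma-1)(M-B)=\frac1n\sum_i(S_i-U_i)(S_i'-U_i')+o(1). \tag{3.3}$$

We will find the limit of the right side. To do so, we introduce the corresponding variables for the fresh point $Z_0$:

$$B_0=\|\mathbf Q_IH\|^2,\quad S_0=\langle X_0,H\rangle,\quad S_0'=\langle\mathbf Q_IX_0,H\rangle,\quad\rho_0=S_0+\xi_0,$$

$$U_0=\langle X_0,\Delta(X_0,\rho_0)\rangle,\qquad U_0'=\langle\mathbf Q_IX_0,\Delta(X_0,\rho_0)\rangle.$$

Note that $\Delta(X_0,\rho_0)=W_I-W$. Write $\mathbb E_0$ for expectation over $Z_0$ with $(D,I)$ fixed.

**Claim 1.** Along a subsequence, the two vectors

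$$(M,B,S_I,S_I',\xi_I,U_I\mathbb 1_{\mathcal E},U_I'\mathbb 1_{\mathcal E})\quad\text{and}\quad(M,B_0,S_0,S_0',\xi_0,U_0,U_0')$$

converge in distribution to the same limit $(\bar M,\bar B,S,S',\bar\xi,U,U')$.

Exchanging $Z_0$ and $Z_I$ preserves the joint distribution, fixes $\mathbf Q_I$, and exchanges $W$ and $W_I$. Hence, by part (a) of Algorithm 1,

$$\mathbb E\|H-H_I\|^2=2\,\mathbb E\langle H,W_I-W\rangle\leq8\,\mathbb E\|\mathbf P_{\mathcal L}H\|\to0.$$

The same exchange shows that the second vector has the distribution of

$$(\|H_I\|^2,\|\mathbf Q_IH_I\|^2,S_I,S_I',\xi_I,U_I,U_I').$$

On $\mathcal E$ we have $\|\mathbf Q_IH_I\|^2=\|\mathbf QH_I\|^2+S_I'^2/\|\mathbf Q_IX_I\|^2$. So this vector differs from the first by a term tending to zero in probability. The first vector is bounded in $L^2$, hence tight. This proves the claim.

All coordinates of the limit are square-integrable, and $\bar\xi$ is independent of $(\bar M,\bar B,S,S')$. Put

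$$\mathcal F=\sigma(\bar M,\bar B),\qquad\rho=S+\bar\xi,\qquad\widehat S=\mathbb E(S\mid\mathcal F,\rho),\qquad\zeta=S-\widehat S.$$

**Claim 2.** Given $\mathcal F$, we have $S\sim\mathcal N(0,\bar M)$. On $\{\bar M>0\}$ we have $\mathbb E(S'\mid\mathcal F,S)=(\bar B/\bar M)S$.

Let $(v,\hat v)$ be either $(H,V)$ or $(\mathbf Q_IH,\mathbf Q_IV)$, and fix $j\geq2$. By symmetry of $\kappa_{j+1}$ and (2.6), the vector $\kappa_{j+1}[H^j]$ and the matrix $\kappa_{j+1}[H^{j-1}]$ have Frobenius norm at most $C_j$. For the matrix this uses $j\geq2$. Therefore (2.7) gives

$$\mathbb E\,\kappa_{j+1}[\hat v-v,H^j]^2\leq\frac{C_j}s,\qquad\mathbb E\|\kappa_{j+1}[\hat v,H^{j-1}]\|^2\leq C_j,\qquad\mathbb E\|\hat v\|^2\leq Cn^{1/3}.$$

Apply Lemma 2.4 to $\phi=\langle\hat v,\cdot\rangle$, using part (c) of Algorithm 1. By Cauchy–Schwarz,

$$\mathbb E\big|\kappa_{j+1}[v,H^j]\big|\leq C_j\Big((\mathbb E\|\mathbf P_{\mathcal L}H\|^2)^{1/2}+(n^{1/3}/\ell)^{1/2}+s^{-1/2}\Big)\to0.$$

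Now use (2.5) with $\phi=\langle v,\cdot\rangle$ and $u=H$. Only the term $i=1$ survives. Thus, for each $j\geq1$,

$$\mathbb E_0S_0^{j+1}-jM\,\mathbb E_0S_0^{j-1}\to0,\qquad\mathbb E_0(S_0'S_0^j)-jB_0\,\mathbb E_0S_0^{j-1}\to0 \tag{3.4}$$

in $L^1$. Since $\mathbb E_0S_0=0$, induction gives

$$\mathbb E_0S_0^j-M^{j/2}\,\mathbb E\Gamma^j\to0\quad\text{in }L^1. \tag{3.5}$$

Multiply these relations by bounded continuous functions of $(M,B_0)$ and pass to the limit. This is allowed because all moments are bounded. We find that $S$ has Gaussian conditional moments, and hence the stated conditional distribution. Using also $\mathbb E_0S_0'=0$, we find

$$\mathbb E\big((\bar MS'-\bar BS)S^j\mid\mathcal F\big)=0\qquad(j\geq0).$$

Polynomials are dense in $L^2$ of a Gaussian measure, which proves the claim.

**Claim 3.** $\mathbb E(U\zeta\mid\mathcal F)=\mathbb E(U'\zeta\mid\mathcal F)=0$.

We treat $U$. The proof for $U'$ is identical, with $\mathbf Q_Ix$ in place of the first $x$ below.

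Fix an integer $\lambda$ and put $\phi_y(x)=[\langle x,\Delta(x,y)\rangle]_\lambda$. By part (d) of Algorithm 1, Lemma 2.4 and (2.4),

$$\mathbb E\big|\mathsf T_j(\phi_{\Gamma_0})[H^j]\big|\to0\qquad(j\geq1).$$

The density of $\Gamma_0$ is bounded below on every compact interval $\mathcal J$. So (2.5) and (3.5) give, for every polynomial $\psi$,

$$\int_{\mathcal J}\mathbb E\Big|\mathbb E_0\big(\phi_y(X_0)\psi(S_0)\big)-\mathbb E_0\phi_y(X_0)\cdot\mathbb E_\Gamma\psi(\sqrt M\,\Gamma)\Big|\,dy\to0. \tag{3.6}$$

Let $g:\mathbb R^4\to\mathbb R$ be continuous with compact support. We show that (3.6) remains true for

$$\psi_y(z)=g(M,B_0,z,y)\,p(y-z).$$

Replacing $p$ by a continuous, compactly supported $\tilde p$ changes the integral by at most $2\lambda\|g\|_\infty\|p-\tilde p\|_{L^1}$, which can be made arbitrarily small. After this replacement, the possible functions $\psi_y$ are uniformly bounded and equicontinuous, with a common compact support.

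For every $b>0$, a continuous, compactly supported function can be approximated by polynomials in the norm $\sup_z|\psi(z)|e^{-b|z|}$ (Bernstein's weighted approximation theorem [16]). By the Arzelà–Ascoli theorem, finitely many polynomials therefore approximate all the $\psi_y$ to any given accuracy in this norm. By (1.4), we can choose $b$ so that $\mathbb E_0e^{b|S_0|}\leq C$. This proves the extension of (3.6).

Integrating out the noise gives

$$\mathbb E_0\big([U_0]_\lambda\,g(M,B_0,S_0,\rho_0)\big)=\int\mathbb E_0\big(\phi_y(X_0)\psi_y(S_0)\big)\,dy.$$

We apply (3.6), bound $|\mathbb E_0\phi_y(X_0)|$ by $\lambda$, and pass to the limit. With $\bar g=g(\bar M,\bar B,S,\rho)$, the result is

$$\big|\mathbb E([U]_\lambda\,\bar g)\big|\leq\lambda\,\mathbb E\int\Big|\mathbb E_\Gamma\Big(g(\bar M,\bar B,\sqrt{\bar M}\,\Gamma,y)\,p(y-\sqrt{\bar M}\,\Gamma)\Big)\Big|\,dy=\lambda\,\mathbb E\big|\mathbb E(\bar g\mid\mathcal F,\rho)\big|.$$

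The passage to the limit is valid because the integral is a bounded continuous function of $(\bar M,\bar B)$, by continuity of translations in $L^1$. The equality follows from Claim 2.

Both ends of this inequality are continuous in $\bar g\in L^1$. So it holds for every integrable function of $(\bar M,\bar B,S,\rho)$. Taking $\bar g$ to be $\zeta$ times a bounded $\mathcal F$-measurable variable gives $\mathbb E([U]_\lambda\zeta\mid\mathcal F)=0$. Letting $\lambda\to\infty$ proves the claim.

**Claim 4.** $U=\widehat S$, and the variables $U_I^2\mathbb 1_{\mathcal E}$ are uniformly integrable.

If $\sum_ig_iX_i\in\mathcal L$, then on $\mathcal E$

$$\Big|\frac1n\sum_ig_i(S_i-U_i)\Big|=\Big|\Big\langle\frac1n\sum_ig_iX_i,H\Big\rangle\Big|\leq C\Big(\frac1n\sum_ig_i^2\Big)^{1/2}\|\mathbf P_{\mathcal L}H\|. \tag{3.7}$$

By part (b) of Algorithm 1, we may take $g_i=\cos(\theta\rho_i)$ or $g_i=\sin(\theta\rho_i)$. Multiply by a bounded continuous function $\omega(M,B)$ and pass to the limit. This gives

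$$\mathbb E\big(\omega(\bar M,\bar B)\,e^{\mathrm i\theta\rho}(S-U)\big)=0$$

for all positive rational $\theta$, and hence for all real $\theta$. By uniqueness of Fourier transforms, $\mathbb E(U\mid\mathcal F,\rho)=\widehat S$.

Next take $g_i=U_i$ in (3.7). Then $\mathbb E(U_I(S_I-U_I)\mathbb 1_{\mathcal E})\to0$. The products $U_IS_I\mathbb 1_{\mathcal E}$ are bounded in $L^{4/3}$, so Claim 3 gives

$$\lim\mathbb E(U_I^2\mathbb 1_{\mathcal E})=\mathbb E(US)=\mathbb E(U\widehat S)=\mathbb E\widehat S^2.$$

By Fatou's lemma, $\mathbb EU^2\leq\mathbb E\widehat S^2$. But $\mathbb EU^2=\mathbb E\widehat S^2+\mathbb E(U-\widehat S)^2$. Thus $U=\widehat S$ and the second moments converge, which proves the claim.

We can now finish. By Claim 4 and (3.2), the products $(S_I-U_I)(S_I'-U_I')\mathbb 1_{\mathcal E}$ are uniformly integrable. Multiply (3.3) by $\omega(M,B)\mathbb 1_{\mathcal E}$, take expectations and pass to the limit. On $\{\bar M>0\}$ we obtain

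$$(\gamma-1)(\bar M-\bar B)=\mathbb E\big(\zeta(S'-U')\mid\mathcal F\big)=\mathbb E(\zeta S'\mid\mathcal F)=\frac{\bar B}{\bar M}\,\mathbb E(\zeta S\mid\mathcal F)=\bar B\,\nu(\bar M).$$

The four equalities use, in order, Claim 4, Claim 3, Claim 2 with the independence of $\bar\xi$, and the definition of $\nu$.

Hence $\bar B=\beta(\bar M)$. This also holds on $\{\bar M=0\}$, because $0\leq\bar B\leq\bar M$. Since $\beta$ is continuous, $\mathbb E|B-\beta(M)|\to0$, contradicting (3.1). □

The variable $\langle w^*,X\rangle$ may be far from Gaussian. Claim 2 concerns only the error that remains after calibration: if its projection were non-Gaussian, the cumulants would reveal a subspace in which to reduce it. This is why $F$ does not depend on the distribution of the features.

## 3.2 The Exact Price of Interpolation

We now answer Questions 1 and 2. Let $W_{\rm est}$ be the output of Algorithm 2. Let $W_{\rm int}$ be the limit of mirror descent initialised at $W_{\rm est}$ and run on all

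$$N=n+T(2s+1)$$

labelled points. By Proposition 2.2, this limit can also be computed in polynomial time.

**Theorem 3.2.** For every $\varepsilon>0$ there are $k,T,n_0$, depending only on $\varepsilon,\gamma,K,p$, with the following property. Suppose that Assumption 1.1 holds, $n\geq n_0$ and $|d/n-\gamma|\leq1/n_0$. Let $A$ be any algorithm and put $W_A=A(D)$. With probability at least $1-\varepsilon$, all of the following hold.

1. $W_{\rm int}$ interpolates all $N$ points, and
$$e(W_{\rm est})\leq e(W_A)+\varepsilon,\qquad e(W_{\rm int})\leq F\big(e(W_{\rm est})\big)+\varepsilon.$$
2. If $W_A$ interpolates $D$, then
$$F\big(e(W_{\rm est})\big)\leq e(W_A)+\varepsilon.$$
3. If $p$ is log-concave, then
$$e(W_{\rm int})\leq F\big(e(W_A)\big)+\varepsilon.$$
If in addition $W_A$ interpolates $D$, then
$$e(W_{\rm est})\leq F^{-1}\big(e(W_A)+\varepsilon\big).$$

*Proof.* Let $\delta>0$ be small. Take $k$ from Proposition 3.1 with tolerance $\delta^2$, and take $T\geq81k/\delta^2$. Put $M=e(W_{\rm est})$ and $B=\|\mathbf Q(w^*-W_{\rm est})\|^2$.

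Apply Proposition 3.1 to each $a_t$, conditionally on the randomness of earlier rounds, and average over $t$. By Lemma 2.5, for large $n$,

$$\mathbb E|B-\beta(M)|\leq\delta^2+\frac{9k}T\big(9+C_{k,T}\,n^{-1/6}\big)\leq3\delta^2.$$

Markov's inequality and the second part of Lemma 2.5 now show that, for large $n$, with probability at least $1-4\delta$,

$$|B-\beta(M)|\leq\delta,\qquad M\leq e(W_A)+\delta,\qquad B\leq\|\mathbf Q(w^*-W_A)\|^2+\delta. \tag{3.8}$$

Lemma 2.1 applies both to $D$ and to all $N$ points, since $N/n\to1$. It holds along every admissible sequence, so its conclusions are uniform. Thus, if $n_0$ is large, outside a further event of probability $\delta$ both design matrices have full row rank and both noise terms in (2.2) are within $\delta$ of $\sigma^2/(\gamma-1)$.

The kernel of the larger design is contained in $\operatorname{Ker}(\mathbf X)$. So (2.2) gives

$$e(W_{\rm int})\leq\frac{\sigma^2}{\gamma-1}+\delta+B\leq F(M)+2\delta.$$

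If $W_A$ interpolates $D$, then (2.2) and (3.8) give

$$e(W_A)\geq\frac{\sigma^2}{\gamma-1}+B-2\delta\geq F(M)-3\delta.$$

This proves parts 1 and 2 for $\delta\leq\varepsilon/5$. For log-concave $p$, the function $F$ is strictly increasing by Lemma 1.3. It is uniformly continuous on $[0,9]$, which contains $M$. Part 3 follows after decreasing $\delta$. □

The theorem holds for each fixed $w^*$, and it compares the risks realised on the same dataset $D$. Algorithm 2 does not need to know what structure $A$ exploits.

By Lemma 1.3, $F(t)-t$ is bounded below by a positive constant on $[0,9]$. So part 2 shows that **every interpolating algorithm can be improved in polynomial time by an amount that does not vanish with $n$**, under Assumption 1.1 and with the extra labels. This conclusion does not need log-concavity. The same lemma shows that, for a given noise variance, the price $F(t)-t$ is smallest for Gaussian noise.

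## 3.3 The Best Accessible Interpolator

We return to the question of [1]. For each $d$, fix a feature distribution satisfying Assumption 1.1 and a nonempty subset $\Theta_d$ of the unit ball. The set $\Theta_d$ represents whatever we know about $w^*$. Let $\mathcal C$ be either the class of all algorithms or the class of polynomial-time algorithms.

Call $t$ *achievable at ratio $\gamma$* if, for every $\varepsilon>0$, some algorithm in $\mathcal C$ using $\lfloor d/\gamma\rfloor$ labelled points returns $W$ with

$$\liminf_{d\to\infty}\ \inf_{w^*\in\Theta_d}\mathbb P\big(e(W)\leq t\big)\geq1-\varepsilon.$$

Let $e_{\rm est}(\gamma)$ be the infimum of the achievable values. Define $e_{\rm int}(\gamma)$ in the same way, with the event $\{e(W)\leq t,\ W\in\mathcal G\}$. We write $F_\gamma$ and $\beta_\gamma$ to show the dependence on $\gamma$.

**Corollary 3.3.** Let $p$ be log-concave. For either class $\mathcal C$ and every $\gamma>1$,

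$$F_\gamma\big(e_{\rm est}(\gamma^-)\big)\leq e_{\rm int}(\gamma)\leq F_\gamma\big(e_{\rm est}(\gamma^+)\big).$$

In particular,

$$e_{\rm int}(\gamma)=F_\gamma\big(e_{\rm est}(\gamma)\big)$$

wherever $e_{\rm est}$ is continuous, and hence for all but countably many $\gamma$. At these ratios, suitably initialised mirror descent with mirror map $\frac12w^T\mathbf cw$ comes arbitrarily close to the optimum.

*Proof.* The function $e_{\rm est}$ is nondecreasing, because an algorithm can ignore data. So it has one-sided limits and at most countably many discontinuities. Both classes $\mathcal C$ are closed under Algorithm 2 and under taking the limit of mirror descent.

For the lower bound, let $t>e_{\rm int}(\gamma)$ and $1<\gamma'<\gamma$. Apply Theorem 3.2 to an interpolating algorithm achieving $t$. For large $d$, the extra labels are available at ratio $\gamma'$. Since the tolerance is arbitrary, $F_\gamma(e_{\rm est}(\gamma'))\leq t$. Now let $\gamma'\uparrow\gamma$ and $t\downarrow e_{\rm int}(\gamma)$.

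For the upper bound, let $\gamma'>\gamma$ and $t>e_{\rm est}(\gamma')$. Calibrate an algorithm achieving $t$ at ratio $\gamma'$, and then run mirror descent on all $\lfloor d/\gamma\rfloor$ points. Equation (3.8) at ratio $\gamma'$ bounds the error in the kernel. Lemma 2.1 at ratio $\gamma$ gives the noise term. So (2.2) yields

$$e_{\rm int}(\gamma)\leq\frac{\sigma^2}{\gamma-1}+\beta_{\gamma'}(t).$$

Let $t\downarrow e_{\rm est}(\gamma')$ and then $\gamma'\downarrow\gamma$. □

The same proof applies if the worst case over $\Theta_d$ is replaced by an average over any prior on the unit ball.

Since $F_\gamma$ is strictly increasing, the corollary also settles when computation matters. Outside a countable set of ratios, polynomial-time interpolators are statistically optimal if and only if polynomial-time estimators are. Likewise, outside a countable set, the limiting risk of $W_b$ is accessible if and only if $e_{\rm est}(\gamma)=0$.

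**Example 3.4.** Take Gaussian features and noise, with $\|w^*\|=1$. The limiting excess risk $t$ of optimally tuned ridge regression [9] is the positive solution of

$$\frac1t=1+\frac1{\gamma(\sigma^2+t)}.$$

For Gaussian noise, $(\gamma-1)/\beta(t)=\gamma/t-1/(\sigma^2+t)$, which here equals $\gamma$. Therefore

$$F(t)=1-\frac1\gamma+\frac{\sigma^2}{\gamma-1}.$$

This is the risk of the mirror descent interpolator in [1, Proposition 3.15]. That interpolator and optimally tuned ridge regression are one pair related by the exchange.

# Chapter 4

# Conclusion

For bounded signals, independent log-concave noise and samplable Poincaré features of known covariance, estimation and interpolation are equivalent problems in the proportional regime. With a vanishing fraction of extra labels, an algorithm for either gives an algorithm for the other in polynomial time, and their risks are related by (1.2).

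The quadratic mirror map of [1] suffices for optimal interpolation at all but countably many ratios, because all knowledge about the parameter can be placed in the initialisation. This includes the last layer of the frozen networks of Example 1.2, and so gives a partial answer to the closing question of [1].

Two questions remain open. One is whether the exchange can be made with a practical number of calls to the algorithm. The other is what replaces (1.2) when the hidden layers are trained on the data being interpolated.

# Appendix A

# Random Matrices

*Proof of Lemma 2.1.*

**The largest eigenvalue.** We use the following case of [2, Theorem 1]. Suppose that $d$ independent isotropic vectors in $\mathbb R^d$ have uniformly sub-exponential projections, and that their norms are all $O(\sqrt d)$ with probability at least $1-e^{-\sqrt d}$. Then their empirical covariance matrix has bounded norm with probability tending to one. The hypotheses follow from (1.4). Adding $d-n$ independent rows to $\mathbf X$ gives $\mathbf X\mathbf X^T\preceq CnI_n$.

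**The smallest eigenvalue.** Let $\mathbf G_i$ be the Gram matrix of $X_1,\dots,X_i$. Put

$$g=\frac{d-n}2,\qquad h=e^{4n/g},\qquad b_0=\frac g{16h}.$$

Note that $h$ is bounded and that $g$ and $b_0$ are of order $n$. We reveal the rows one at a time and construct $b_0\geq b_1\geq\dots>0$ with $\mathbf G_i\succ b_iI_i$. Let

$$\Psi_i=1+\operatorname{Tr}(\mathbf G_i-b_iI_i)^{-1},\qquad\Psi_0=1.$$

We stop if $\Psi_i>h$.

At step $i$, let $(\lambda_r,v_r)$ be the nonzero eigenpairs of $\sum_{j\leq i}X_jX_j^T$. For $b\leq b_i$ and $m\in\{1,2\}$, define

$$t_m(b)=\sum_r(\lambda_r-b)^{-m},\qquad q_m(b)=\sum_r\langle v_r,X_{i+1}\rangle^2(\lambda_r-b)^{-m}.$$

Let $R_i$ be the squared distance of $X_{i+1}$ from the span of the earlier rows. We stop if $R_i<g$, which has probability at most $Ce^{-\sqrt n/C}$ by (1.4).

The Schur complement of $\mathbf G_i-bI_i$ in $\mathbf G_{i+1}-bI_{i+1}$ is $R_i-b(1+q_1(b))$. When this is positive, $\mathbf G_{i+1}\succ bI_{i+1}$, and block inversion gives

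$$\operatorname{Tr}(\mathbf G_{i+1}-bI_{i+1})^{-1}=t_1(b)+\frac{1+q_1(b)+bq_2(b)}{R_i-b(1+q_1(b))}. \tag{A.1}$$

For an integer $1\leq j\leq g/2$, put $b=b_i(1-j/g)$ and call $j$ *acceptable* if

$$q_2(b)\leq\tfrac j2\,t_2(b)\qquad\text{and}\qquad b(1+q_1(b))\leq\tfrac g2.$$

By (1.4), the first condition fails with conditional probability at most $Ce^{-\sqrt j/C}$.

For the second, let $\Lambda=g/b_i\geq16h$ and write $q_1(b)=\|\mathbf aX_{i+1}\|^2$. Here $\|\mathbf a\|_F^2=t_1(b)\leq\Lambda/16$ and $\|\mathbf a\|^2\leq1/(b_i-b)=\Lambda/j$. Failure implies $q_1(b)>\Lambda/4$, and so

$$\|\mathbf aX_{i+1}\|-\|\mathbf a\|_F>\sqrt\Lambda/4\geq\sqrt j\,\|\mathbf a\|/4.$$

This also has conditional probability at most $Ce^{-\sqrt j/C}$.

We stop if no $j$ is acceptable, which has probability at most $Ce^{-\sqrt n/C}$. Otherwise let $J_i$ be the smallest acceptable value and set $b_{i+1}=b_i(1-J_i/g)$. For $b=b_{i+1}$, the denominator in (A.1) is at least $g/2$, and

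$$\frac{2b\,q_2(b)}g\leq(b_i-b)\,t_2(b)\leq t_1(b_i)-t_1(b).$$

Since $q_1(b)\leq q_1(b_i)$, it follows that

$$\Psi_{i+1}\leq\Psi_i\Big(1+\frac{2\chi_i}g\Big),\qquad\chi_i=\frac{1+q_1(b_i)}{\Psi_i}.$$

Set $J_i$ and $\chi_i$ to zero whenever they are undefined. The tail bounds above show that $J_i$ has bounded conditional second moment. The variable $\chi_i$ is a convex combination of $1$ and the $\langle v_r,X_{i+1}\rangle^2$. So it has conditional mean at most $1$ and bounded conditional second moment.

By Chebyshev's inequality for martingales, $\sum_{i<n}\chi_i\leq2n$ and $\sum_{i<n}J_i\leq Cn$ with probability $1-O(1/n)$. On this event $\Psi_i\leq e^{4n/g}=h$ throughout. Hence, with probability tending to one, the construction never stops and

$$\lambda_{\min}(\mathbf X\mathbf X^T)>b_n\geq b_0\exp\Big(-\frac2g\sum_{i<n}J_i\Big)\geq\frac nC.$$

**Distances and the noise term.** Since $\mathbf Q_i$ is independent of $X_i$, inequality (1.4) and a union bound give

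$$\Big|\|\mathbf Q_iX_i\|-\sqrt{\operatorname{rank}\mathbf Q_i}\Big|\leq n^{1/4}\quad\text{for all }i$$

with probability tending to one. When $\mathbf X$ has full row rank, $\operatorname{rank}\mathbf Q_i=d-n+1$. This completes the construction of $\mathcal E$.

On $\mathcal E$, by (2.1), the conditional mean of $\|\mathbf X^\dagger\xi\|^2=\xi^T(\mathbf X\mathbf X^T)^{-1}\xi$ is

$$\sigma^2\sum_i\|\mathbf Q_iX_i\|^{-2}\to\frac{\sigma^2}{\gamma-1}.$$

Its conditional variance is at most $C\|(\mathbf X\mathbf X^T)^{-1}\|_F^2\leq C/n$, because the noise has finite fourth moment. Chebyshev's inequality finishes the proof. □
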